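\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Thresholds for Nonparametric Instrumental Variable\\ Estimation with Many Overlapping Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of a nonparametric structural function can be learned when each of $N$ units is exposed to all of $K$ independent weak instruments, as in concurrent digital experiments and polygenic Mendelian randomization. For instruments of fixed total strength, a linear effect is known to be estimable when $N\gg K^{1/2}$. We show that this is the first of infinitely many thresholds. Average curvature becomes estimable at $N\asymp K^{2/3}$, and the average $j$th derivative at $N\asymp K^{j/(j+1)}$. Between consecutive thresholds, the minimax error for any continuous linear functional converges to the half-width of the set of values left open by the average derivatives of order at most $j$. This gap persists even when the limiting model is complete. For general total strength $\rho\le K/N$, we give finite-sample upper and lower bounds in terms of one modulus of continuity, that of a Gaussian instrument of strength $N\rho^2/K$. The lower bounds apply to all estimators and hold when the first stage is known up to the signs of its coefficients. The upper bounds are attained by a convex procedure that does not use the form, rank or strength of the first stage.
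\end{abstract}

\noindent\textbf{\textit{Keywords:}} nonparametric instrumental variables; many weak instruments; minimax lower bounds; hypercontractivity; factorial experiments; Mendelian randomization

\section{Introduction}

Nonparametric instrumental variable (NPIV) methods recover a structural function $h^\star$ from the restriction $E[Y-h^\star(X)\mid Z]=0$ \citep{NP}. One binary instrument supplies two equations, which cannot determine a curve. A large collection of instruments supplies many equations, and one may hope that it determines the curve even if each instrument is weak.

\citet{LKB}, following \citet{BKL}, develop this idea for a categorical instrument with many levels. They estimate functionals of the minimum-norm solution with a jackknife inside each level, and they bound the \emph{identification gap} between this estimand and the causal target. Their inference for the target requires the gap to close quickly as instruments accumulate. This leaves a basic question: which features of $h^\star$ do many weak instruments actually reveal, and at what sample size?

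In the two applications that motivate that work, the instruments commonly \emph{overlap}. A user of an online platform is enrolled in many experiments at once, and a biobank participant has a genotype at every locus. Overlap is favorable for identification. The sum of $K$ independent effects of size $K^{-1/2}$ is nearly Gaussian with variance of order one, so it acts as a strong continuous instrument. But overlap also removes the structure that the existing theory uses. A vector of $K$ fair binary instruments has $2^K$ levels, and once $2^K\gg N^2$ it is unlikely that any two units share one.

For linear $h^\star$ the answer is classical. If $\rho$ is the total strength of the instruments, consistent estimation is possible when $N\rho/\sqrt K\to\infty$ \citep{CS}, and this condition is necessary \citep{MS}. We give the corresponding answer for nonparametric $h^\star$.

\subsection{Contributions of this work}

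All our results are expressed through the \emph{effective strength}
\[
\tau:=N\rho^2/K .
\]

\noindent\textbf{An infinite sequence of thresholds.}
The average $j$th derivative of $h^\star$ has minimax error of order $\min\{1,(N\tau^j)^{-1/2}\}$ (Corollary~\ref{cor:deriv}). It is therefore estimable exactly when
\[
N\gg (K/\rho^2)^{j/(j+1)} .
\]
The case $j=1$ is the classical condition. Applying the classical condition to the $\binom Kj$ products of $j$ instruments would call for $N\rho^j\gg K^{j/2}$. For fixed $\rho$, the correct requirement is sublinear in $K$ at every order.

\medskip
\noindent\textbf{The exact identification gap.}
Between the $j$th and the next threshold, the data are worth the average derivatives of orders $0,\dots,j$ and nothing more. We find the limit of the minimax error, including its constant, for every continuous linear functional (Theorems~\ref{thm:stair} and~\ref{thm:gauss}). The first-stage effects may be heterogeneous and of infinite rank. In a complete model of finite rank with fixed $\rho$ and $N\le K$, the whole function is consistently estimable if and only if $N=K^{1-o(1)}$ (Corollary~\ref{cor:consistent}).

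\medskip
\noindent\textbf{Finite-sample bounds and an estimator that attains them.}
For first stages of finite rank and any seminorm loss, the minimax error lies between $c\,\omega(C\tau)$ and $C\,\omega(c\tau)$ for an explicit modulus $\omega$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The estimator minimizes a convex quadratic criterion and comes with confidence sets that are valid for every first stage. As an application we obtain the minimax rate over H\"older balls jointly in $N$, $K$ and $\rho$ (Corollary~\ref{cor:holder}).

\medskip
Section~\ref{sec:setup} describes the model and related work. Section~\ref{sec:est} constructs the estimator. Section~\ref{sec:minimax} gives the lower bounds and their consequences. All proofs are in the appendices.

\section{Problem set-up}\label{sec:setup}

\subsection{Data structure and causal parameter}

We observe $N=2n$ independent copies of $(Z,X,Y)$, where $Z\in\RR^K$ is a vector of instruments, $X\in\RR^d$ is a treatment or surrogate, and $Y$ is a real outcome. The structural function satisfies
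\begin{equation}\label{eq:cmr}
E[Y-h^\star(X)\mid Z]=0 .
\end{equation}
Instrument $k$ has an unknown effect $\pi_k$ in a separable real Hilbert space $\HH$ with norm $|\cdot|$. The effects add, and their sum acts on $X$ through an unknown family of distributions $(p_s)_{s\in\HH}$:
\begin{equation}\label{eq:first}
X\mid Z\sim p_S,\qquad S=\Pi Z:=\sum_{k=1}^K\pi_kZ_k .
\end{equation}
Write $Tf(s):=\int f\,dp_s$. We use $D^l$ for the $l$th Fr\'echet derivative, and $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms of multilinear forms. The following conditions are maintained throughout, with constants $L\ge3$ and $B\ge1$.

\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*]
\item\label{C1} \emph{(Randomization)} The $Z_k$ are independent, with $EZ_k=0$, $EZ_k^2=1$ and $EZ_k^4\le L$.
\item\label{C2} \emph{(Weak instruments)} $\max_k|\pi_k|^2\le\rho/K$, where $0<\rho\le1$ and $N\rho\le K$.
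\item\label{C3} \emph{(Smooth first stage)} For every measurable $f$ with $\|f\|_\infty\le1$, the function $Tf$ is infinitely differentiable, with $\sup_s\|D^lTf(s)\|\le L_l<\infty$ for each $l\ge1$.
\item\label{C4} \emph{(Function class)} $|Y|\le B$ and $h^\star\in\cH$. The known class $\cH$ is convex, symmetric, bounded by one and compact in the supremum norm. Its covering numbers in that norm satisfy $\int_0^1\{\log N_\infty(\varepsilon,\cH)\}^{1/2}d\varepsilon\le L$.
\end{enumerate}

The inequality $N\rho\le K$ says that each instrument has a bounded signal-to-noise ratio in the full sample. It implies $\tau\le\rho\le1$ and $\rho^2/K\le1/N$. Apart from \eqref{eq:cmr} and boundedness, the law of $Y$ given $(X,Z)$ is unrestricted.

\begin{example}[Concurrent experiments]\label{ex:exp}
Let $Z_k=\pm1$ be the arm of a fair randomized experiment. A user of unobserved type $U$ has surrogates
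\[
X=\mu(U)+\sum_kZ_k\,\mathcal E_U\pi_k+V ,
\]
where each $\mathcal E_u:\HH\to\RR^d$ is a linear contraction, $V$ is standard normal, and $U,V,Z$ are independent. Experiments can thus affect different users in different ways. Condition~\ref{C3} holds with $L_l=\sqrt{l!}$. The target is the long-term mean $\psi(h^\star)=\int h^\star dP_X^\star$ in a new experiment with surrogate distribution $P^\star_X$.
\end{example}

\begin{example}[Linear first stage]\label{ex:lin}
Let $\HH=\RR$ and $X=\sum_k\pi_kZ_k+V$, with $V\sim N(0,1)$ independent of $Z$. When the $Z_k$ are standardized genotypes, this is the additive polygenic model and $h^\star$ is a dose--response curve.
\end{example}

\subsection{Notation and identification challenges}

Let $\Sigma:=\Pi\Pi^*=\sum_k\pi_k\otimes\pi_k$ and $G\sim N(0,\Sigma)$. The \emph{average derivatives} of $f$ are the symmetric multilinear forms
\[
M_lf:=E[D^lTf(G)],\qquad l=0,1,2,\dots
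\]
In Example~\ref{ex:lin}, $M_lf=Ef^{(l)}(G+V)$ for smooth $f$. Thus $M_1f$ is an average slope and $M_2f$ is an average curvature.

We measure loss by a seminorm $\ell$ that is continuous in the supremum norm. The main cases are $\ell(f)=|\psi(f)|$ for a linear functional $\psi$, and $L^2$ norms. For $t>0$, define
\begin{equation}\label{eq:modulus}
\|f\|_t^2:=\sum_{l\ge0}\frac{t^l}{l!}\|M_lf\|^2,\qquad
\omega(t):=\sup\{\ell(f):f\in\cH,\ \|f\|_t\le N^{-1/2}\}.
\end{equation}
To interpret these, let $\HH=\RR$ and write $G=W+W'$, where $W$ and $W'$ are independent centered normal variables and $W$ has variance $t\le\Sigma$. Then $\|f\|_t$ is the $L^2$ norm of $E[Tf(G)\mid W]$. It is the usual weak norm for an instrument $W$ of strength $t$, and $\omega$ is the associated modulus of continuity \citep{Do}. An analyst who knew $\Pi$ could use $S$ itself, whose strength is of order $\rho$. We show that not knowing $\Pi$ replaces $\rho$ by $\tau$ at all orders simultaneously.

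Fix $p$, $\Pi$ and the law of $Z$. For $\sigma\in\{-1,1\}^K$, put $S_\sigma:=\sum_k\sigma_k\pi_kZ_k$. Let $\mathcal P$ be the set of pairs $(P,h^\star)$ that satisfy \eqref{eq:cmr} and \ref{C4} and have $X\mid Z\sim p_{S_\sigma}$ for some $\sigma$. The objects $\Sigma$, $M_l$ and $\omega$ do not depend on $\sigma$. For a fixed $\alpha\in(0,1/2)$, the \emph{minimax error} is
\[
\cR:=\inf\Big\{\varepsilon:\ \text{some estimator }\widehat h\text{ has }\sup_{(P,h^\star)\in\mathcal P}P^N\big(\ell(\widehat h-h^\star)>\varepsilon\big)\le\alpha\Big\}.
\]
A lower bound on $\cR$ applies to an analyst who knows everything about the first stage except its signs. It therefore applies in every larger model. Our estimator uses none of this knowledge.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $\alpha$, on the constants in the conditions in force, and on any fixed order $j$ or smoothness exponent in the statement.

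\subsection{Connections to prior work}

Minimax rates for NPIV with a fixed instrument are due to \citet{HH} and \citet{CR}. \citet{HLS} obtain rates for one scalar instrument whose operator has eigenvalues drifting to zero. They also note that in the Gaussian model these eigenvalues are successive powers of the squared correlation. In their setting the difficulty is already present when the operator is known. In ours the population operator may be strong, and the loss comes from having to learn it.

\citet{BKL} and \citet{LKB} give upper bounds for mutually exclusive instrument levels, extending the jackknife estimator of \citet{AIK}. \citet{Sch} study linear effects with many experiments and unpaired data. Control-function methods \citep{NPV,Han}, including the residual method of nonlinear Mendelian randomization \citep{SB}, assume more than \eqref{eq:cmr}. Section~\ref{sec:disc} shows how much that extra assumption changes.

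Several ingredients come from elsewhere. Estimating a first stage on a separate sample goes back to \citet{AK}, and integrating a continuum of moment restrictions goes back to \citet{Bi}. That an estimated polygenic score explains a variance of order $N\rho^2/K$ is well known in genetics \citep{DVW}. Our upper bound uses the isometry of \citet{Ba}, and both bounds use a Lindeberg replacement in the style of \citet{MOO}. The lower bound adapts the level inequalities of Boolean analysis \citep{KKL,OD}, which \citet{GKKRW} used to limit what a short message reveals about parities. Exponents of the form $1-1/m$ appear in the communication bounds of \citet{VY} and in the estimators of explained variance of \citet{KV}. We are not aware of earlier work that establishes such thresholds for the derivatives of a structural function.

\section{Estimation with tilted instruments}\label{sec:est}

\subsection{The estimator}

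For $a\in\mathbb C^K$, define
\[
g_a(z):=\prod_{k=1}^K(1+a_kz_k).
\]
For fair binary instruments and $a\in[-1,1]^K$, this is the likelihood ratio of a synthetic design in which experiment $k$ treats a fraction $(1+a_k)/2$ of the units. We match outcomes to $h(X)$ across a random family of such tilts. Complex tilts are used because they make the contributions of the different orders $M_l$ orthogonal.

Choose a measurable feature map $b$ from $\RR^d$ to a separable real Hilbert space $\mathbb B$, with $|b|\le1$. It may be a single function such as $\tanh$, or the feature map of a bounded kernel. From the first $n$ observations, form the operator
\[
\widehat\Gamma:\mathbb B\to\RR^K,\qquad \widehat\Gamma u:=\frac1n\sum_{i\le n}\langle b(X_i),u\rangle\, Z^{(i)},
\]
where $Z^{(i)}$ is the instrument vector of unit $i$. Let $u$ have independent standard circular complex normal coordinates in an orthonormal basis of the span of $b(X_1),\dots,b(X_n)$. Put
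\[
a:=\widehat\Gamma u\big/\big(\sqrt2\,\|\widehat\Gamma\|_\HS\big),
\]
with $a:=0$ if $\widehat\Gamma=0$. Write $E_a$ for expectation over $u$ with the data fixed. From the remaining observations, form
\[
\widehat Q(h)^2:=E_a\Big|\frac1n\sum_{i>n}\{Y_i-h(X_i)\}\,g_a(Z^{(i)})\Big|^2 .
\]
This is a convex quadratic function of the values $h(X_i)$. The estimator and the confidence set are
\[
\widehat h\in\operatorname*{argmin}_{h\in\cH}\widehat Q(h),\qquad
\widehat{\mathcal C}:=\Big\{h\in\cH:\widehat Q(h)^2\le\frac{4(B+1)^2}{\alpha n}\Big\}.
\]
For a linear functional $\psi$, the image $\psi(\widehat{\mathcal C})$ is an interval.

\subsection{Convergence rates}

Define $\Lambda:\HH\to\mathbb B$ by $\langle\Lambda v,u\rangle=(M_1\langle b,u\rangle)[v]$. It records the average response of the features to a shift in direction $v$.

\begin{enumerate}[label=\textbf{A\arabic*)},ref=A\arabic*]
\item\label{A1} \emph{(Finite rank and relevance)} $\HH=\RR^r$, the smallest eigenvalue of $\Sigma$ is at least $\rho/L$, and $|\Lambda v|\ge|v|/L$ for all $v$.
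\end{enumerate}

Since $\tr\Sigma\le\rho$, this condition implies $r\le L$.

\begin{theorem}[Upper bound]\label{thm:upper}
Under \eqref{eq:cmr}, \ref{C1} and \ref{C4} alone, $P(h^\star\in\widehat{\mathcal C})\ge1-\alpha/2$, whatever the law of $X$ given $Z$. Under \eqref{eq:cmr}, \eqref{eq:first}, \ref{C1}--\ref{C4} and \ref{A1}, with probability at least $1-\alpha$, both $h^\star$ and $\widehat h$ belong to $\widehat{\mathcal C}$ and
\[
\sup_{h_1,h_2\in\widehat{\mathcal C}}\ell(h_1-h_2)\le C\,\omega(c\tau).
\]
In particular, $\cR\le C\,\omega(c\tau)$.
\end{theorem}

The same estimator attains this bound for all losses at once. No order $j$ has to be selected.

\section{Minimax theory with many weak instruments}\label{sec:minimax}

\subsection{A matching lower bound}

The lower bound uses two further conditions, each required for every $\sigma\in\{-1,1\}^K$.

\begin{enumerate}[label=\textbf{D\arabic*)},ref=D\arabic*]
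\item\label{D1} \emph{(Total information)} $E\,\chi^2(p_{S_\sigma}\,\|\,p_0)\le L\rho$.
\item\label{D2} \emph{(Positivity)} There are a constant $\kappa\in(0,1]$, a probability measure $\nu$ and a measurable set $\mathcal S\ni0$ such that $p_s\ge\kappa\nu$ for $s\in\mathcal S$ and $P(S_\sigma\notin\mathcal S)\le N^{-2}$.
\end{enumerate}

In Example~\ref{ex:exp}, $\chi^2(p_s\|p_0)\le e^{|s|^2}-1$, so \ref{D1} holds when $\tr\Sigma\le1/4$. Condition~\ref{D2} holds there if a positive fraction of users have $\mathcal E_U=0$. It also holds whenever the densities of the $p_s$ are bounded below on a common set of positive measure. In Example~\ref{ex:lin} with fair binary instruments, it holds with $\mathcal S=[-3,3]$ when $\rho\log N\le1$. Theorem~\ref{thm:gauss} treats Example~\ref{ex:lin} at fixed strength.

\begin{theorem}[Lower bound]\label{thm:lower}
Under \ref{D1} and \ref{D2}, for $\HH$ of any dimension and all $N\ge C$,
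\[
\cR\ge c\,\omega(C\tau).
\]
\end{theorem}

The proof has two steps. First, we choose a confounding mechanism under which the treatment of a unit gives essentially no help in predicting its outcome. Detecting $f$ then requires predicting $Tf(S_\sigma)$ from the other units. Second, the sample carries information of order $N\rho$ about the $K$ signs. By hypercontractivity, so little information predicts a typical product of $l$ signs with squared correlation at most $(CN\rho/K)^l$. The order-$l$ part of $Tf(S_\sigma)$ has variance of order $\rho^l$, so only $\tau^l$ of it can be used.

\subsection{The exact identification gap}

We now fix the total strength and let $N$ and $K$ tend to infinity. A superscript $K$ or $\infty$ indicates that $M_l$ or $\Lambda$ is computed with covariance $\Sigma_K:=\Sigma$ or $\Sigma_\infty$.

\begin{enumerate}[label=\textbf{E\arabic*)},ref=E\arabic*]
\item\label{E1} \emph{(Stable design)} $\rho=1$, and $p$, $b$, $\cH$, $\ell$ and the constants in the conditions do not depend on $K$. In trace norm, $\|\Sigma_K-\Sigma_\infty\|_{\mathrm{tr}}=O(K^{-1/2})$.
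\item\label{E2} \emph{(Relevance in any rank)} $\Lambda^\infty\Sigma_\infty$ is injective. Either $\dim\HH<\infty$, or $L_l\le L^l\sqrt{l!}$ for all $l\ge1$.
\end{enumerate}

Define the \emph{identification gap of order $j$} by
\[
\Omega_j:=\sup\{\ell(f):f\in\mathcal N_j\},\qquad
\mathcal N_j:=\{f\in\cH:M_0^\infty f=\dots=M_j^\infty f=0\}.
\]
For $\ell=|\psi|$, this is the largest half-width of the identified set for an analyst who is told $M_0^\infty h^\star,\dots,M_j^\infty h^\star$ and nothing else.

\begin{theorem}[Sharp thresholds]\label{thm:stair}
Assume \ref{E1} and \ref{E2}, and fix an integer $j\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $N/K^{j/(j+1)}\to\infty$, then $\limsup\cR\le2\Omega_j$. If also $\ell=|\psi|$ for a linear functional $\psi$, then $\limsup\cR\le\Omega_j$, and the midpoint of $\psi(\widehat{\mathcal C})$ attains this bound.
\item If $N/K^{(j+1)/(j+2)}\to0$, and \ref{D1} and \ref{D2} hold with $\kappa B\ge2$, then $\liminf\cR\ge\Omega_j$.
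\end{enumerate}
Hence, under all these conditions, for every continuous linear functional,
\[
K^{j/(j+1)}\ll N\ll K^{(j+1)/(j+2)}\quad\Longrightarrow\quad\cR\to\Omega_j .
\]
\end{theorem}

The error is asymptotically flat between thresholds. For example, increasing the sample from $K^{0.51}$ to $K^{0.66}$ does not change its limit. The same is true for the standard linear first stage, although positivity fails there.

\begin{theorem}[Linear first stage]\label{thm:gauss}
In Example~\ref{ex:lin}, assume \ref{E1} with $b=\tanh$ and $\Sigma_K=\Sigma_\infty>0$. Suppose that the functions in $\cH$ vanish outside a fixed bounded interval. For each $j$ there is $B_j<\infty$ such that, if $B\ge B_j$, all conclusions of Theorem~\ref{thm:stair} hold without \ref{D1} and \ref{D2}.
\end{theorem}

Theorem~\ref{thm:stair} also determines when many weak instruments reveal the whole function. Recall that $N\le K$ by \ref{C2}.

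\begin{corollary}[Nonparametric consistency]\label{cor:consistent}
Assume \ref{E1}, \ref{E2}, \ref{D1} and \ref{D2} with $\kappa B\ge2$. Suppose that $\dim\HH<\infty$, that $\cH$ spans an infinite-dimensional space on which $T$ is injective, and that $\ell$ is a norm. Then $\cR\to0$ if and only if $\log N/\log K\to1$.
\end{corollary}

\subsection{Explicit rates}

We return to general $\rho$. In this subsection, $N\ge C$ and $N\rho\le c_0K$ for a sufficiently small constant $c_0$.

\begin{corollary}[Average derivatives]\label{cor:deriv}
Assume \ref{A1}, \ref{D1} and \ref{D2}. Fix $j\ge1$ and let $\ell(f)=\|M_jf\|$. Suppose that some $f_0\in\cH$ has $M_lf_0=0$ for $l<j$ and $\|M_jf_0\|\ge1/L$. Then
\[
\cR\asymp\min\bigg\{1,\ \Big(\frac{K^j}{N^{j+1}\rho^{2j}}\Big)^{1/2}\bigg\}.
\]
\end{corollary}

The existence of $f_0$ means that, within $\cH$, the lower orders do not determine order $j$. The next result involves an unbounded number of orders, so it needs the uniformity in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

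\begin{corollary}[H\"older classes]\label{cor:holder}
Let the $Z_k$ be fair signs, let $\HH=\RR$ and $\pi_k^2=\rho/K$ with $\rho\le1/4$, and let
\[
p_s=\kappa N(0,1)+(1-\kappa)N(s,1-\rho)
\]
for a fixed $\kappa\in(0,1)$. Let $\cH$ consist of the functions in the unit ball of $C^\beta(\RR)$, $\beta>1/2$, that vanish outside $[-1,1]$. Let $\ell$ be the $L^2[-1,1]$ norm. Then
\[
\cR\asymp\Big(1+\frac{\log N}{\log(\tau^{-1}\log N)}\Big)^{-\beta}.
\]
\end{corollary}

\setcounter{example}{0}
\begin{example}[continued]
Suppose that a new experiment shifts the index by $v$, so that $\psi(f)=E\,Tf(G+v)$. Under \ref{A1}, this is an entire function of $v$, equal to $\sum_l(M_lf)[v,\dots,v]/l!$. The Cauchy--Schwarz inequality gives $|\psi(f)|\le e^{|v|^2/(2t)}\|f\|_t$. By Theorem~\ref{thm:upper}, the long-term mean is estimated with error at most
\[
CN^{-1/2}\exp(C|v|^2/\tau).
\]
Interventions of size $O(\sqrt\tau)$ can thus be evaluated at the rate $N^{-1/2}$, and those of size $c\sqrt{\tau\log N}$ at a polynomial rate. In the setting of Theorem~\ref{thm:stair}, Taylor's theorem gives $\Omega_j\le L_{j+1}|v|^{j+1}/(j+1)!$.
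\end{example}

\subsection{Discussion}\label{sec:disc}

The thresholds are far lower than those for the same experiments run on disjoint groups of users.

\begin{proposition}[Mutually exclusive experiments]\label{prop:excl}
Suppose that each unit is assigned to one arm of one experiment, so that $X\sim p_s$ for a known $s\in\{\pm\pi_k:k\le K\}$, and that $p_s\ge\kappa\nu$ at these points. Let $\|f\|_\infty\le\min(1,\kappa B)$ and $D^lTf(0)=0$ for $l<j$. Then there are laws of the sample, with structural functions $f$ and $0$, whose Kullback--Leibler divergence is at most $CN(\rho/K)^j$.
\end{proposition}

For $\rho=1$, structure of order $j$ therefore needs at least of order $K^j$ users without overlap, against $K^{j/(j+1)}$ with overlap.

The thresholds also depend on assuming no more than \eqref{eq:cmr}. Under a control-function restriction, every smoothly weighted average slope is estimable at the first threshold. Let $\mathbb P_n$ denote the average over $i>n$.

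\begin{proposition}[Control-function restriction]\label{prop:cf}
In Example~\ref{ex:lin}, suppose that $\Sigma\ge\rho/L$ and that $(V,Y-h^\star(X))$ is independent of $Z$. Let $h^\star$ and $g$ be fixed bounded functions with two bounded derivatives. Put $\widehat\pi=n^{-1}\sum_{i\le n}X_iZ^{(i)}$ and $W=\widehat\pi^\top Z/|\widehat\pi|$. If $N\tau\to\infty$, then
\[
\frac{\mathbb P_n[WYg(X)]}{\mathbb P_n[WX]}-\mathbb P_n[Yg'(X)]=E[(h^\star)'(X)g(X)]+O_p\big((N\tau)^{-1/2}\big).
\]
\end{proposition}

This gain rests on an assumption that the data cannot confirm. In the proof of Theorem~\ref{thm:gauss}, the laws with $h^\star=0$ satisfy the control-function restriction. When $N\ll K^{2/3}$, their mixture is asymptotically indistinguishable from a mixture of laws with the same first stages and any given $h^\star\in\mathcal N_1$.

\section{Conclusion and future work}

Many overlapping weak instruments reveal a structural function one order at a time. Order $j$ becomes available when $N\tau^j$ is large, and between thresholds the minimax error for a linear functional converges to an explicit identification gap. A single convex estimator attains every threshold.

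Several questions remain. We do not determine the limiting error exactly at a threshold, or the best constants multiplying $\tau$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}. Our relevance conditions exclude directions of the index that affect $X$ only through interactions. We also assume bounded outcomes and independent instruments with known means and variances. Extensions to correlated variants and to invalid instruments would be useful for genetic applications.

\begin{thebibliography}{99}\small
\bibitem[Angrist et~al.(1999)]{AIK} J.~Angrist, G.~Imbens and A.~Krueger. Jackknife instrumental variables estimation. \emph{J. Appl. Econometrics} 14:57--67, 1999.
\bibitem[Angrist and Krueger(1995)]{AK} J.~Angrist and A.~Krueger. Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.} 13:225--235, 1995.
\bibitem[Bargmann(1961)]{Ba} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14:187--214, 1961.
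\bibitem[Bibaut et~al.(2024)]{BKL} A.~Bibaut, N.~Kallus and A.~Lal. Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140, 2024.
\bibitem[Bierens(1982)]{Bi} H.~Bierens. Consistent model specification tests. \emph{J. Econometrics} 20:105--134, 1982.
\bibitem[Bonami(1970)]{Bo} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20:335--402, 1970.
\bibitem[Chao and Swanson(2005)]{CS} J.~Chao and N.~Swanson. Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73:1673--1692, 2005.
\bibitem[Chen and Reiss(2011)]{CR} X.~Chen and M.~Reiss. On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27:497--521, 2011.
\bibitem[Daetwyler et~al.(2008)]{DVW} H.~Daetwyler, B.~Villanueva and J.~Woolliams. Accuracy of predicting the genetic risk of disease using a genome-wide approach. \emph{PLoS ONE} 3:e3395, 2008.
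\bibitem[Donoho(1994)]{Do} D.~Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22:238--270, 1994.
\bibitem[Gavinsky et~al.(2007)]{GKKRW} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz and R.~de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. \emph{STOC}, 2007.
\bibitem[Hall and Horowitz(2005)]{HH} P.~Hall and J.~Horowitz. Nonparametric methods for inference in the presence of instrumental variables. \emph{Ann. Statist.} 33:2904--2929, 2005.
\bibitem[Han(2020)]{Han} S.~Han. Nonparametric estimation of triangular simultaneous equations models under weak identification. \emph{Quant. Econ.} 11:161--202, 2020.
\bibitem[Han et~al.(2026)]{HLS} S.~Han, S.~Lane and S.~Sokullu. Weak identification in nonparametric instrumental variables models. arXiv:2612.39251, 2026.
\bibitem[Kahn et~al.(1988)]{KKL} J.~Kahn, G.~Kalai and N.~Linial. The influence of variables on Boolean functions. \emph{FOCS}, 1988.
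\bibitem[Kong and Valiant(2018)]{KV} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem[Mikusheva and Sun(2022)]{MS} A.~Mikusheva and L.~Sun. Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89:2663--2686, 2022.
\bibitem[Mossel et~al.(2010)]{MOO} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171:295--341, 2010.
\bibitem[Newey and Powell(2003)]{NP} W.~Newey and J.~Powell. Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71:1565--1578, 2003.
\bibitem[Newey et~al.(1999)]{NPV} W.~Newey, J.~Powell and F.~Vella. Nonparametric estimation of triangular simultaneous equations models. \emph{Econometrica} 67:565--603, 1999.
\bibitem[O'Donnell(2014)]{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
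\bibitem[Schur et~al.(2026)]{Sch} F.~Schur, N.~Pfister, P.~Ding, S.~Mukherjee and J.~Peters. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254, 2026.
\bibitem[Staley and Burgess(2017)]{SB} J.~Staley and S.~Burgess. Semiparametric methods for estimation of a nonlinear exposure-outcome relationship using instrumental variables with application to Mendelian randomization. \emph{Genet. Epidemiol.} 41:341--352, 2017.
\bibitem[van der Laan et~al.(2025)]{LKB} L.~van der Laan, N.~Kallus and A.~Bibaut. Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729, 2025.
\bibitem[van der Vaart and Wellner(1996)]{VW} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Verbin and Yu(2011)]{VY} E.~Verbin and W.~Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. \emph{SODA}, 2011.
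\end{thebibliography}

\appendix

\section{Technical lemmas}

In this appendix, $F:\HH\to\RR$ is bounded with bounded derivatives of all orders, and its first three derivatives are bounded by $\theta$. For $A\subseteq\{1,\dots,K\}$, write
\[
z^A:=\prod_{k\in A}z_k,\qquad \gamma_A:=E\,D^{|A|}F(G)[\pi_k:k\in A].
\]
The variables $Z^A$ are orthonormal. Let $\xi$ be a standard normal vector in $\RR^K$, independent of $Z$. Then $\Pi\xi$ has the law of $G$, and Gaussian integration by parts gives $\gamma_A=E[F(\Pi\xi)\xi^A]$.

\begin{lemma}[Multilinear approximation]\label{lem:multi}
We have $\sum_A|A|\gamma_A^2\le\theta^2\rho$ and
\[
E\Big\{F(\Pi Z)-\sum_A\gamma_AZ^A\Big\}^2\le C\theta^2\rho^2/K .
\]
The same bound holds with $\xi$ in place of $Z$.
\end{lemma}

\begin{proof}
Let $\zeta$ have independent coordinates with mean zero and variance one. Let $u$ be $\lambda|\pi_k|$-Lipschitz in coordinate $k$ for each $k$. By Bessel's inequality, $\sum_{A\ni k}(E[u(\zeta)\zeta^A])^2$ is at most the expected conditional variance of $u(\zeta)$ given the other coordinates. That variance is at most $\lambda^2|\pi_k|^2$. Summing over $k$ gives
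\begin{equation}\label{eq:infl}
\sum_A|A|\,(E[u(\zeta)\zeta^A])^2\le\lambda^2\rho .
\end{equation}
This proves the first claim.

Put $\Phi(z)=F(\Pi z)$. In $L^2$ of the law of $Z$, let $\mathsf P_k$ be the orthogonal projection onto functions that are affine in $z_k$. These projections commute, and their product projects onto the span of the $Z^A$. By Taylor's theorem in $z_k$,
\[
\Big\|\Phi-\prod_k\mathsf P_k\Phi\Big\|_2^2\le\sum_k\|\Phi-\mathsf P_k\Phi\|_2^2\le\frac{L\theta^2}4\sum_k|\pi_k|^4\le\frac{L\theta^2\rho^2}{4K}.
\]
It remains to show that the vector $(E[\Phi(Z)Z^A])_A$ is within $C\theta\rho K^{-1/2}$ of $(\gamma_A)_A$ in Euclidean norm.

Let $\zeta_k=(Z_1,\dots,Z_k,\xi_{k+1},\dots,\xi_K)$ and $\gamma^{(k)}_A=E[\Phi(\zeta_k)\zeta_k^A]$. Let $W_k$ be the sum $\Pi\zeta_k$ with its $k$th term removed. Expand $F(W_k+x\pi_k)$ to second order in $x$, with remainder at most $\theta|\pi_k|^3|x|^3/6$. The first two moments of $Z_k$ and $\xi_k$ agree, so $\gamma^{(k)}-\gamma^{(k-1)}=d_k+e_k$, where
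\[
d_k(A)=1\{k\in A\}\,E[u_k\zeta_k^{A\setminus\{k\}}],\qquad u_k=\tfrac12(EZ_k^3)\,D^2F(W_k)[\pi_k,\pi_k],
\]
and $e_k$ collects the remainders. After integrating out coordinate $k$, the remainders are bounded by $C\theta|\pi_k|^3$. Bessel's inequality in the other coordinates then gives $|e_k|\le C\theta|\pi_k|^3$. Hence $\sum_k|e_k|\le C\theta\rho^{3/2}K^{-1/2}$.

The function $u_k$ is bounded by $C\theta|\pi_k|^2$ and satisfies the hypothesis of \eqref{eq:infl} with $\lambda=C\theta|\pi_k|^2$. At most $|A|$ of the numbers $d_k(A)$ are nonzero. Therefore
\[
\Big|\sum_kd_k\Big|^2\le\sum_k\sum_A|A|\,d_k(A)^2\le C\theta^2(1+\rho)\sum_k|\pi_k|^4\le C\theta^2\rho^2/K .
\]
Since $\gamma^{(0)}=\gamma$, summing over $k$ completes the proof for $Z$. The vector $\xi$ also satisfies \ref{C1}.
\end{proof}

The next lemma is the main step in all the lower bounds.

\begin{lemma}[Prediction from limited information]\label{lem:post}
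Let $\sigma$ be uniform on $\{-1,1\}^K$, and let data $\cD$ have law $P_\sigma$ given $\sigma$. Suppose that, for some probability measure $P_\circ$ and some $I>0$,
\[
\int(dP_\sigma/dP_\circ)^2\,dP_\circ\le e^I\quad\text{for all }\sigma .
\]
Let $Z$ be independent of $(\sigma,\cD)$, and put $\overline F=E[F(S_\sigma)\mid\cD,Z]$. Then, for every $t\ge2eI\rho/K$,
\[
E\overline F^{\,2}\le2\sum_{l\ge0}\frac{t^l}{l!}\|ED^lF(G)\|^2+C\theta^2\frac{\rho^2}K\Big(1+\frac1t\Big).
\]
\end{lemma}

\begin{proof}
By increasing $I$, we may assume that $t=2eI\rho/K$. Apply Lemma~\ref{lem:multi} to the effects $\sigma_k\pi_k$, for which the coefficients are $\sigma^A\gamma_A$. Jensen's inequality and orthonormality give
\begin{equation}\label{eq:split}
E\overline F^{\,2}\le2\sum_A\gamma_A^2w_A+C\theta^2\rho^2/K,\qquad w_A:=E\big(E[\sigma^A\mid\cD]\big)^2\le1 .
\end{equation}

Let $\overline P$ be the average of the $P_\sigma$. Then $\lambda(\sigma)=(dP_\sigma/d\overline P)(\cD)$ is the posterior density of $\sigma$ with respect to the uniform law. Its Fourier coefficients are $\widehat\lambda(A)=E[\sigma^A\mid\cD]$. The hypercontractive inequality (\citealp{Bo}; \citealp[Chapter~9]{OD}) states that, for every real function $\lambda$ on the uniform cube and every $\delta\in(0,1]$,
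\[
\sum_A\delta^{|A|}\widehat\lambda(A)^2\le\|\lambda\|_{1+\delta}^2 .
\]
Take $\delta\le1/3$ and $\eta=2\delta/(1+\delta)\le1/2$. By Jensen's inequality,
\[
\|\lambda\|_{1+\delta}^2=\big(E[\lambda(\sigma)^\delta\mid\cD]\big)^{2/(1+\delta)}\le E[\lambda(\sigma)^\eta\mid\cD].
\]
Write $\lambda(\sigma)$ as the product of $dP_\sigma/dP_\circ$ and $(d\overline P/dP_\circ)^{-1}$. Under the joint law of $(\sigma,\cD)$, these factors have expectations at most $e^I$ and $1$. Since $2\eta\le1$, H\"older's inequality gives $E\lambda(\sigma)^\eta\le e^{\eta I}$. Thus $\sum_A\delta^{|A|}w_A\le e^{2\delta I}$. Choosing $\delta=l/(2I)$ yields
\[
\sum_{|A|=l}w_A\le(2eI/l)^l,\qquad1\le l\le2I/3 .
\]

For $|A|=l$, we have $\gamma_A^2\le(\rho/K)^l\|ED^lF(G)\|^2$. Since $l^l\ge l!$, each level $l\le2I/3$ contributes at most $t^l\|ED^lF(G)\|^2/l!$ to the sum in \eqref{eq:split}. This includes $l=0$. By the first claim of Lemma~\ref{lem:multi}, the remaining levels contribute at most
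\[
\sum_{|A|>2I/3}\gamma_A^2\le\frac{3\theta^2\rho}{2I}=\frac{3e\theta^2\rho^2}{tK}.\qedhere
\]
\end{proof}

\begin{lemma}[Gaussian averages]\label{lem:gauss}
(a) If $\HH=\RR^r$, $0<t\le\lambda_{\min}(\Sigma)$ and $j\ge0$, then
\[
\sum_{l\ge j}\frac{t^l}{l!}\|ED^lF(G)\|^2\le\frac{t^j}{j!}E\|D^jF(G)\|_\HS^2 .
\]
In particular, $\|ED^lF(G)\|^2\le l!\,\lambda_{\min}(\Sigma)^{-l}\|F\|_\infty^2$.

(b) If $G'\sim N(0,\Sigma')$, then $|EF(G)-EF(G')|\le\frac12\sup_s\|D^2F(s)\|\,\|\Sigma-\Sigma'\|_{\mathrm{tr}}$.
\end{lemma}

\begin{proof}
(a) Parseval's identity in the Hermite basis reads
\[
Eu(G)^2=\sum_{m\ge0}\frac1{m!}\big\|ED^mu(G)[\Sigma^{1/2}\cdot,\dots,\Sigma^{1/2}\cdot]\big\|_\HS^2 .
\]
Applying it to each entry $u$ of $D^jF$ gives $E\|D^jF(G)\|^2_\HS\ge\sum_mt^m\|ED^{j+m}F(G)\|^2/m!$. Now use $(j+m)!\ge j!\,m!$.

(b) Split $\Sigma-\Sigma'=\Delta_+-\Delta_-$ into positive and negative parts, so that $\Sigma+\Delta_-=\Sigma'+\Delta_+$. By Taylor's theorem, adding an independent centered Gaussian with covariance $\Delta_\pm$ changes the expectation of $F$ by at most $\frac12\sup_s\|D^2F(s)\|\tr\Delta_\pm$.
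\end{proof}

\section{Proofs for Section~\ref{sec:est}}

Put $\widehat\Theta=\Pi\widehat\Gamma/(\sqrt2\|\widehat\Gamma\|_\HS)$, with $\widehat\Theta=0$ if $\widehat\Gamma=0$, so that $\Pi a=\widehat\Theta u$. For a multilinear form $M$, write $M\circ\widehat\Theta=M[\widehat\Theta\,\cdot,\dots,\widehat\Theta\,\cdot]$. The next lemma does not use \ref{A1}.

\begin{lemma}\label{lem:event}
With probability at least $1-\alpha$, the following all hold.
\begin{enumerate}[label=(\alph*)]
\item $h^\star,\widehat h\in\widehat{\mathcal C}$.
\item For all $h_1,h_2\in\widehat{\mathcal C}$, the function $f=(h_1-h_2)/2\in\cH$ satisfies $\sum_{l\ge0}\|(M_lf)\circ\widehat\Theta\|_\HS^2/l!\le C/N$.
\item $\|\widehat\Gamma\|_\HS^2\le CK/N$ and $\|\Pi\widehat\Gamma-\Sigma\Lambda^*\|\le C\sqrt{\rho/N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), condition on the first $n$ observations. The covariance of $a$ has eigenvalues $\lambda_i\ge0$ with sum at most $1/2$. Hence
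\begin{equation}\label{eq:ga}
E_ae^{|a|^2}=\prod_i(1-\lambda_i)^{-1}\le2,\qquad E|g_a(Z)|^2=\prod_k(1+|a_k|^2)\le e^{|a|^2}.
\end{equation}

(a) By \eqref{eq:cmr}, the summands in $\widehat Q(h^\star)$ have mean zero for each $a$. So \eqref{eq:ga} gives $E\widehat Q(h^\star)^2\le2(B+1)^2/n$. By Markov's inequality, $h^\star\in\widehat{\mathcal C}$ with probability at least $1-\alpha/2$, and then $\widehat h\in\widehat{\mathcal C}$ as well. This step uses only \eqref{eq:cmr}, \ref{C1} and \ref{C4}.

(b) Let $Q(f)^2=E_a|E[f(X)g_a(Z)]|^2$ and
\[
\Delta^2=E_a\sup_{h\in\cH}\big|(\mathbb P_n-P)[\{Y-h(X)\}g_a(Z)]\big|^2 .
\]
Theorem~2.14.1 of \citet{VW} bounds the $L^2$ norm of the supremum of an empirical process by a constant times the uniform entropy integral times the $L^2$ norm of the envelope. For fixed $a$, apply it to the real and imaginary parts, with envelope $(B+1)|g_a|$. The uniform covering numbers are at most $N_\infty(\varepsilon,\cH)$. With \eqref{eq:ga}, this gives $E\Delta^2\le C/N$. Hence $\Delta\le CN^{-1/2}$ with probability at least $1-\alpha/4$. Since $|\widehat Q(h)-Q(h^\star-h)|\le\Delta$, on this event $Q(f)\le CN^{-1/2}$ for every $f$ in (b).

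We next evaluate $Q(f)$. Let $F=Tf$, and let $\mathsf e_a(\xi)=\exp\{\sum_k(a_k\xi_k-a_k^2/2)\}$. Then
\[
E[Z^Ag_a(Z)]=a^A=E[\xi^A\mathsf e_a(\xi)],\qquad E|\mathsf e_a(\xi)|^2=e^{|a|^2}.
\]
By Lemma~\ref{lem:multi} and the Cauchy--Schwarz inequality, both $E[f(X)g_a(Z)]=E[F(\Pi Z)g_a(Z)]$ and $E[F(\Pi\xi)\mathsf e_a(\xi)]$ lie within $C\rho K^{-1/2}e^{|a|^2/2}$ of $\sum_A\gamma_Aa^A$.

The Hermite expansion of $\mathsf e_a$ converges in $L^2$. Integrating it by parts term by term gives
\[
E[F(\Pi\xi)\mathsf e_a(\xi)]=\sum_{l\ge0}\frac1{l!}\big((M_lf)\circ\widehat\Theta\big)[u,\dots,u],
\]
where the forms are extended to be complex multilinear. Distinct monomials in the coordinates of $u$ are orthogonal, and $E|u_i|^{2m}=m!$. Hence terms of different degrees are orthogonal, and $E|M[u,\dots,u]|^2=l!\|M\|_\HS^2$ for a symmetric $l$-linear form $M$. By the triangle inequality and \eqref{eq:ga},
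\[
\Big(\sum_{l\ge0}\frac1{l!}\|(M_lf)\circ\widehat\Theta\|_\HS^2\Big)^{1/2}\le Q(f)+C\rho K^{-1/2}.
\]
Since $\rho^2/K\le1/N$, this proves (b).

(c) Let $\Gamma=E\widehat\Gamma$. Independence of the units gives
\[
E\|\widehat\Gamma-\Gamma\|_\HS^2\le K/n,\qquad E\|\Pi(\widehat\Gamma-\Gamma)\|_\HS^2\le\rho/n .
\]
By \ref{C3}, the map $s\mapsto Tb(s)=\int b\,dp_s$ is $L_1$-Lipschitz. Bessel's inequality therefore gives
\[
\|\Gamma\|_\HS^2=\sum_k|E[Z_kb(X)]|^2\le E|Tb(S)-Tb(0)|^2\le L_1^2\rho\le L_1^2K/N .
\]
For a unit vector $w\in\mathbb B$, apply Lemma~\ref{lem:multi} to $F=T\langle b,w\rangle$ and take the coefficients of $Z_1,\dots,Z_K$. This gives $|\Gamma w-\Pi^*\Lambda^*w|\le C\rho K^{-1/2}\le CN^{-1/2}$. Since $\|\Pi\|\le\sqrt\rho$, it follows that $\|\Pi\Gamma-\Sigma\Lambda^*\|\le C\sqrt{\rho/N}$. Markov's inequality now gives (c) with probability at least $1-\alpha/4$.
\end{proof}

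\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The coverage claim was shown in part (a) of the preceding proof. Work on the event of Lemma~\ref{lem:event}, and let $f$ be as in (b). It suffices to show that $\|f\|_{c\tau}\le CN^{-1/2}$ with $C\ge1$, because $f/C$ is then feasible in \eqref{eq:modulus}.

By (c) and \ref{A1}, $|(\Pi\widehat\Gamma)^*v|\ge(\rho/L^2-C\sqrt{\rho/N})|v|$ for all $v\in\RR^r$. If $N\rho$ exceeds a large constant $C_0$, it follows that $\widehat\Theta\widehat\Theta^*\succeq c\tau\,\mathrm{Id}$. Then $\|(M_lf)\circ\widehat\Theta\|_\HS^2\ge(c\tau)^l\|M_lf\|^2$, and (b) gives the claim.

If $N\rho\le C_0$, then $N\tau=(N\rho)^2/K\le C_0^2$. Take $c\le1/L$, so that $c\tau\le\lambda_{\min}(\Sigma)$. Lemma~\ref{lem:gauss}(a) with $j=1$, together with the term $l=0$ of (b), gives $\|f\|^2_{c\tau}\le|M_0f|^2+c\tau L_1^2\le C/N$.
\end{proof}

\section{Proofs for Section~\ref{sec:minimax}: minimax bounds}

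We use two standard reductions. First, let $\overline P_{\pm}$ be mixtures of laws $P^N$ with $(P,\pm f)\in\mathcal P$. If $\varepsilon<\ell(f)$, the events $\{\ell(\widehat h-f)\le\varepsilon\}$ and $\{\ell(\widehat h+f)\le\varepsilon\}$ are disjoint. Therefore
\begin{equation}\label{eq:lecam}
\mathrm{TV}(\overline P_+,\overline P_-)<1-2\alpha\quad\Longrightarrow\quad\cR\ge\ell(f).
\end{equation}

Second, let $\overline P$ be an exchangeable law of the sample with outcomes in $\{-B,B\}$. Let $\overline P_0$ have the same joint law of instruments and treatments, with outcomes that are independent fair draws from $\{-B,B\}$. Write $(Z,X,Y)$ for one unit and $\cD$ for the other $N-1$ units. Then
\begin{equation}\label{eq:chain}
\mathrm{KL}(\overline P\,\|\,\overline P_0)\le\frac N{B^2}\,E_{\overline P}\big(E_{\overline P}[Y\mid X,Z,\cD]\big)^2 .
\end{equation}
To see this, apply the chain rule, revealing all instruments and treatments first and then the outcomes in order. A sign with mean $m$ has divergence at most $m^2$ from a fair sign. By Jensen's inequality, conditioning on the later outcomes as well can only increase the expected square of the conditional mean.

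\begin{lemma}[Indistinguishable alternatives]\label{lem:tv}
Assume \ref{D1} and \ref{D2}. There is a constant $C_1\ge1$ with the following property. For every $f\in\cH$ with $\|f\|_\infty\le\kappa B/2$, there are mixtures $\overline P_\pm$ as in \eqref{eq:lecam} such that, for all $t\ge C_1\tau$,
\[
\mathrm{TV}(\overline P_+,\overline P_-)\le C\big\{N\|f\|_t^2+\|f\|_\infty^2(\tau+\tau/t)\big\}^{1/2}+2/N .
\]
\end{lemma}

\begin{proof}
Let $F=Tf$. Put $\widetilde p_s=p_s$ for $s\in\mathcal S$, and $\widetilde p_s=p_0$ otherwise. Define a law of $(X,Y)$ by
\begin{equation}\label{eq:q}
q_s(dx,\{y\})=\tfrac12\big\{\widetilde p_s(dx)+yB^{-2}F(s)\,\nu(dx)\big\},\qquad y=\pm B .
\end{equation}
Since $\widetilde p_s\ge\kappa\nu$ and $|F|\le\kappa B/2$, we have $q_s(\cdot,\{y\})\ge\widetilde p_s/4$. Under $q_s$, the treatment has law $\widetilde p_s$ and $EY=F(s)$.

Given $\sigma$ and $Z$, draw $(X,Y)$ from $q_{S_\sigma}$ if $S_\sigma\in\mathcal S$. Otherwise, draw $X\sim p_{S_\sigma}$ and set $Y=f(X)$. This defines a law in $\mathcal P$ with structural function $f$. Let $\overline P_+$ be the mixture of its $N$-fold products over uniform $\sigma$. Let $\overline P$ be the corresponding mixture when $q_{S_\sigma}$ is always used. By \ref{D2}, $\mathrm{TV}(\overline P_+,\overline P)\le1/N$.

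We next bound the information about $\sigma$ under $\overline P$. Since $q_0(\cdot,\{y\})\ge p_0/4$ and $\nu\le p_0/\kappa$,
\[
\chi^2(q_s\|q_0)\le2\chi^2(\widetilde p_s\|p_0)+\frac{2\{F(s)-F(0)\}^2}{\kappa B^2}.
\]
By \ref{D1} and \ref{C3}, the expectation of this bound at $s=S_\sigma$ is at most $C\rho$. Hence $\cD$ satisfies the hypothesis of Lemma~\ref{lem:post} with $I=CN\rho$, where $P_\circ$ draws each $(X,Y)$ from $q_0$ independently of $Z$. Choose $C_1\ge1$ so that $C_1\tau\ge2eI\rho/K$.

Given $(Z,\cD)$, the law of $(X,Y)$ has the form \eqref{eq:q}, with $F(s)$ replaced by $\overline F$ and $\widetilde p_s$ replaced by its posterior mean $\overline p\ge\kappa\nu$. Therefore
\[
E[Y\mid X,Z,\cD]=\overline F\,\frac{d\nu}{d\overline p}(X).
\]
Its second moment given $(Z,\cD)$ is at most $\overline F^{\,2}/\kappa$. By \eqref{eq:chain} and Lemma~\ref{lem:post},
\[
\mathrm{KL}(\overline P\,\|\,\overline P_0)\le C\{N\|f\|_t^2+\|f\|_\infty^2(\tau+\tau/t)\}.
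\]
The same construction for $-f$ gives $\overline P_-$ and has the same $\overline P_0$. Pinsker's inequality and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f\in\cH$ satisfy $\|f\|_{C_1\tau}\le N^{-1/2}$. Apply Lemma~\ref{lem:tv} to $cf$ with $t=C_1\tau$. Since $\tau\le1$, the total variation distance is at most $Cc+2/N$. This is less than $1-2\alpha$ for small $c$ and large $N$. By \eqref{eq:lecam}, $\cR\ge c\,\ell(f)$. Take the supremum over $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Here $\tau=N/K$. Apply Lemma~\ref{lem:gauss}(b) to the directional derivatives of $Tf$. For each fixed $l$, this gives
\begin{equation}\label{eq:Mconv}
\sup_{\|f\|_\infty\le1}\|M_l^Kf-M_l^\infty f\|=O(K^{-1/2}).
\end{equation}

(i) Fix $\varepsilon>0$. We claim that for large $K$, for every $\sigma$ and on the event of Lemma~\ref{lem:event}, every $f$ in part (b) of that lemma has $\ell(f)\le\Omega_j+\varepsilon$.

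Suppose not. Then along a subsequence there are sign vectors, realizations and functions $f_K\in\cH$ that satisfy (b) and (c) and have $\ell(f_K)>\Omega_j+\varepsilon$. By compactness, we may assume that $f_K\to f\in\cH$ uniformly. For $l\le j$, parts (b) and (c) give
\[
\|(M_l^Kf_K)\circ(\Pi\widehat\Gamma)\|^2\le\frac CN\Big(\frac KN\Big)^l\le C\frac{K^j}{N^{j+1}}\to0 .
\]
By (c) and \eqref{eq:Mconv}, $\Pi\widehat\Gamma\to\Sigma_\infty(\Lambda^\infty)^*$ in operator norm. By \ref{C3} and \eqref{eq:Mconv}, $M_l^Kf_K\to M_l^\infty f$. Hence $M_l^\infty f$ vanishes on the range of $\Sigma_\infty(\Lambda^\infty)^*$. This range is dense by \ref{E2}, so $f\in\mathcal N_j$. But $\ell(f)\ge\Omega_j+\varepsilon$, which is a contradiction.

On the event, $\widehat{\mathcal C}$ therefore contains $h^\star$ and $\widehat h$ and has $\ell$-diameter at most $2(\Omega_j+\varepsilon)$. If $\ell=|\psi|$, the midpoint of $\psi(\widehat{\mathcal C})$ is within $\Omega_j+\varepsilon$ of $\psi(h^\star)$. By convexity and compactness, this midpoint is the value of $\psi$ at a member of $\widehat{\mathcal C}$.

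(ii) The hypothesis says that $N\tau^{j+1}\to0$. Choose $t=t_K$ with $t/\tau\to\infty$ and $Nt^{j+1}\to0$. Fix $f\in\mathcal N_j$. For all $l$ and all large $K$, we have $\|M_l^Kf\|^2\le C^l\,l!$. In infinite dimension this follows from \ref{E2}. In finite dimension it follows from Lemma~\ref{lem:gauss}(a), since $\Sigma_\infty$ is invertible. Using \eqref{eq:Mconv} for $l\le j$, we obtain
\[
N\|f\|_t^2\le CN/K+N\sum_{l>j}(Ct)^l\to0 .
\]
Also, $\|f\|_\infty\le1\le\kappa B/2$. By Lemma~\ref{lem:tv}, the total variation distance tends to zero. So \eqref{eq:lecam} gives $\cR\ge\ell(f)$ for all large $K$. Take the supremum over $f\in\mathcal N_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Condition~\ref{E2} holds because $\Lambda^\infty=E\,\mathrm{sech}^2(G+V)>0$. So only part (ii) needs a new argument. Let $\varphi$ be the standard normal density, and let $\mathcal X_0$ be a compact interval outside which the functions in $\cH$ vanish.

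The functionals $\phi\mapsto E\phi^{(m)}(G)$ integrate $\phi$ against a Gaussian density times polynomials of distinct degrees. They are therefore linearly independent on $C_c^\infty(-1,1)$. Choose $\phi_0,\dots,\phi_j$ in that space with $E\phi_l^{(m)}(G)=1\{l=m\}$ for $l,m\le j$. For $f\in\mathcal N_j$, put
\[
F_x(s)=f(x)\Big\{\varphi(x-s)-\sum_{l\le j}(-1)^l\phi_l(s)\,E\varphi^{(l)}(x-G)\Big\}.
\]
By construction, $EF_x^{(m)}(G)=0$ for $m\le j$, and
\[
\int F_x(s)\,dx=Tf(s)-\sum_{l\le j}\phi_l(s)M_lf=Tf(s).
\]
The correction term is bounded and is supported on $\mathcal X_0\times[-1,1]$, where $\varphi(x-s)$ is bounded below. Hence $|F_x(s)|\le B_j\varphi(x-s)$ for a constant $B_j$ that does not depend on $f$. For $B\ge B_j$, the conditional density
\[
\tfrac12\{\varphi(x-s)+yB^{-2}F_x(s)\},\qquad y=\pm B,\quad s=S_\sigma,
\]
therefore defines a law in $\mathcal P$ with structural function $f$. Let $\overline P_+$ be the mixture of its $N$-fold products over uniform $\sigma$.

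As the reference law, take $X$ standard Cauchy and $Y$ fair, independent of each other and of $Z$. We have $\int\varphi(x-s)^2(1+x^2)\,dx\le C(1+s^2)$ and $ES_\sigma^2\le1$. So Lemma~\ref{lem:post} applies with $I=CN$. Choose $t$ as in the proof of Theorem~\ref{thm:stair}(ii).

Let $H=1-\phi_0$. The functions $H$ and $F_x$ have vanishing average derivatives up to order $j$. They and their first three derivatives are bounded uniformly in $x$. By Lemmas~\ref{lem:post} and~\ref{lem:gauss}(a),
\[
N\,E\overline H^{\,2}+N\sup_xE\overline F_x^{\,2}\le C(Nt^{j+1}+\tau+\tau/t)\to0 .
\]

Let $\overline p(x)=E[\varphi(x-S_\sigma)\mid Z,\cD]$. The second moment of $E[Y\mid X,Z,\cD]$ given $(Z,\cD)$ is
\[
\int_{\mathcal X_0}\overline F_x^{\,2}/\overline p(x)\,dx .
\]
If $\overline H\le1/2$, the posterior mean of $\phi_0(S_\sigma)$ is at least $1/2$. The posterior probability that $|S_\sigma|\le1$ is then at least $1/(2\|\phi_0\|_\infty)$, so $\overline p\ge c$ on $\mathcal X_0$. If $\overline H>1/2$, the second moment is at most $B^2\le4B^2\overline H^{\,2}$. By \eqref{eq:chain},
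\[
\mathrm{KL}(\overline P_+\|\overline P_0)\le CN\sup_xE\overline F_x^{\,2}+4N\,E\overline H^{\,2}\to0 .
\]
The same holds for $-f$, with the same $\overline P_0$. Pinsker's inequality and \eqref{eq:lecam} complete the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:minimax}: consequences}

\begin{proof}[Proof of Corollary~\ref{cor:consistent}]
The set $\mathcal N_j$ is defined by finitely many linear constraints. Every element of the span of $\cH$ has a positive multiple in $\cH$. Hence $\Omega_j>0$ for every $j$.

If $M_l^\infty f=0$ for all $l$, then $Tf=0$ by completeness of the Hermite polynomials and continuity, and so $f=0$. The compact sets $\mathcal N_j$ thus decrease to $\{0\}$, which gives $\Omega_j\to0$.

If $\log N/\log K\to1$, Theorem~\ref{thm:stair}(i) applies for every $j$, so $\cR\to0$. Otherwise, part (ii) applies along a subsequence for some $j$.
\end{proof}

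\begin{proof}[Proof of Corollary~\ref{cor:deriv}]
For $f\in\cH$, we have $\|M_jf\|\le\min\{L_j,\sqrt{j!}\,t^{-j/2}\|f\|_t\}$. Theorem~\ref{thm:upper} then gives the upper bound. For small $c_0$, we have $C_1\tau\le\rho/L$, so Lemma~\ref{lem:gauss}(a) gives $\|f_0\|^2_{C_1\tau}\le C\tau^j$. The function $c\min\{1,(N\tau^j)^{-1/2}\}f_0$ is therefore feasible in $\omega(C_1\tau)$. Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Conditions \ref{C1}--\ref{C4}, \ref{D2}, and \ref{A1} with $b=\tanh$ hold with constants that do not depend on $\rho$. By joint convexity, $\chi^2(p_s\|p_0)\le e^{s^2/(1-\rho)}-1$. Since $S_\sigma$ is sub-Gaussian with variance proxy $\rho\le1/4$, the expectation of this bound is at most $\{1-2\rho/(1-\rho)\}^{-1/2}-1\le C\rho$. So \ref{D1} holds.

Put $w=\log(\tau^{-1}\log N)\ge1$ and $J_N=1+w^{-1}\log N$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to show that $\omega(t)\asymp J_N^{-\beta}$ when $t\asymp\tau$ and $t\le1/4$.

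For $f\in\cH$, let $g=f\varphi$ and $m_l=\int g\,\mathrm{He}_l$, where $\mathrm{He}_l$ is the $l$th monic Hermite polynomial. Then $M_0f=m_0$ and $M_lf=(1-\kappa)m_l$ for $l\ge1$.

\emph{Lower bound.} Let $J=\lceil AJ_N\rceil$ for a large constant $A$. Take $2J$ disjoint translates of a smooth bump in $[-1,1]$, of width $1/J$ and height $cJ^{-\beta}$. Every combination of them with coefficients in $[-1,1]$ lies in $\cH$. The $J$ constraints $m_0=\dots=m_{J-1}=0$ define a nonempty polytope of such coefficients. At any vertex, at least $J$ coefficients equal $\pm1$. This gives $f\in\cH$ with $\ell(f)\ge cJ^{-\beta}$ for which $g$ is orthogonal to all polynomials of degree less than $J$. For complex $v$,
\[
\Big|\sum_l\frac{m_lv^l}{l!}\Big|=\Big|e^{-v^2/2}\int g(x)e^{vx}dx\Big|\le\frac{|v|^Je^{|v|+|v|^2/2}}{J!}.
\]
Average the square over a circular complex normal $v$ of variance $t$, using $2|v|\le1+|v|^2$. This gives
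\[
\|f\|_t^2\le\frac{e\,E[|v|^{2J}e^{2|v|^2}]}{(J!)^2}=\frac{e\,t^J}{J!\,(1-2t)^{J+1}}\le2e\Big(\frac{2et}J\Big)^J .
\]
For large $A$, we have $J/(2et)\ge e^w/w\ge e^{w/2}$. Hence $\|f\|_t^2\le2eN^{-A/2}\le1/N$, and $\omega(t)\ge cJ_N^{-\beta}$.

\emph{Upper bound.} Let $J=\lfloor\epsilon w^{-1}\log N\rfloor$ for a small constant $\epsilon$. If $J=0$, then $J_N$ is bounded and the claim is immediate. Otherwise $J\asymp J_N$. Let $f\in\cH$ satisfy $\|f\|_t\le N^{-1/2}$.

By Jackson's theorem, there is a polynomial $R$ of degree at most $J$ with $|g-R|\le CJ^{-\beta}$ on $[-1,1]$. Chebyshev's extremal bound gives $|R(x)|\le C(1+2|x|)^J$ on $\RR$, so $\int R^2\varphi\le(CJ)^J$. Expanding $R$ in Hermite polynomials and applying the Cauchy--Schwarz inequality gives
\[
\Big|\int gR\Big|\le(CJ)^{J/2}\Big(\sum_{l\le J}\frac{m_l^2}{l!}\Big)^{1/2}\le(CJ/\tau)^{J/2}N^{-1/2}\le N^{-1/4}.
\]
The last step holds for small $\epsilon$ because $J/\tau\le e^w$. Therefore $\|g\|_2^2\le CJ^{-\beta}\|g\|_2+N^{-1/4}$. Since $\varphi$ is bounded below on $[-1,1]$ and $J_N\le1+\log N$, it follows that $\ell(f)\le CJ_N^{-\beta}$.
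\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:excl}]
Use \eqref{eq:q} with $\widetilde p_s=p_s$, once with $F=Tf$ and once with $F=0$. The $\chi^2$ divergence for one unit is at most $\{Tf(s)\}^2/(\kappa B^2)$. Taylor's theorem gives $|Tf(\pm\pi_k)|\le L_j(\rho/K)^{j/2}/j!$. Bound the Kullback--Leibler divergence of each unit by its $\chi^2$ divergence, and sum over the $N$ units.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cf}]
Let $\pi=(\pi_1,\dots,\pi_K)^\top$. Second-moment bounds give
\[
|\widehat\pi|^2=O_p(K/N),\qquad \pi^\top\widehat\pi=\Sigma+O_p\big(\sqrt{\rho/N}\big).
\]
Also, $N\rho=(KN\tau)^{1/2}\to\infty$. Condition on the first $n$ observations, and let $\eta=E[WX]=\pi^\top\widehat\pi/|\widehat\pi|$. Then $1/\eta=O_p(\tau^{-1/2})$.

Let $\varepsilon=Y-h^\star(X)$ and $\phi(s)=E[\{h^\star(s+V)+\varepsilon\}g(s+V)]$. By independence,
\[
E[Yg(X)\mid Z]=\phi(S),\qquad E\phi'(S)=E[(h^\star)'(X)g(X)+Yg'(X)].
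\]
Since $\phi''$ is bounded, Taylor's theorem in $Z_k$ gives $|E[Z_k\phi(S)]-\pi_kE\phi'(S)|\le C\pi_k^2$. By the Cauchy--Schwarz inequality,
\[
E[WYg(X)]=\eta\,E\phi'(S)+O(\rho K^{-1/2}).
\]
Each of the three empirical averages is within $O_p(N^{-1/2})$ of its mean, and $\rho K^{-1/2}\le N^{-1/2}$. Dividing by $\mathbb P_n[WX]=\eta+O_p(N^{-1/2})$ gives the result.
\end{proof}

\end{document}
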